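# Minimizing Beam-On Time Using Multileaf Collimators with Connected Apertures or Limited Leaf Contact

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boland, Hamacher and Lenzen proved that an $m\times n$ intensity matrix can be decomposed in polynomial time, with minimal beam-on time, into shape matrices without interleaf motion. In their model opposing leaves may touch anywhere and for any length of time. We extend the theorem to every interleaf rule that is described by links between points of adjacent rows, with an integer time budget on each link and on each closed leaf position. Rows above and below an aperture are assumed to be shielded by jaws. The model contains the original problem, connected apertures, and bounds on the time of leaf contact. We show that it is equivalent to a network flow problem without side constraints. Hence, for integer intensities, it has an integer optimal solution, a min-max formula and a strongly polynomial algorithm. If the links do not cross, as in the three cases named, the running time is $O(mn\log^3(mn)+mK)$, where $K=O(mn)$ is the number of apertures output. Finally, we classify the integer problem in which opposing leaves of the same or adjacent rows must stay $\delta$ columns apart. It is polynomially solvable for $\delta\le1$, and NP-hard for every fixed $\delta\ge2$, even for $(0,1)$ matrices.

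## 1 Introduction

Radiation therapy aims to give a tumor a high dose while sparing the organs around it. A treatment plan therefore prescribes, for each beam direction, an integer matrix whose entries are the exposure times of the cells, or **bixels**, of the beam. A multileaf collimator (MLC) realizes this matrix by a sequence of openings, formed by one left and one right leaf in each row. The total exposure time of the sequence is its **beam-on time**.

Which openings are acceptable depends on the equipment and on the planner. Typical requirements are the following.

1. A leaf must not pass the opposing leaf of an adjacent row (no **interleaf motion**).
2. Opposing leaves may touch only for a limited time, since radiation leaks between their tips.
3. The open region must be connected.
4. Opposing leaves of the same or adjacent rows must keep a minimum gap.

[Boland et al., 2002, Theorem 4.2] showed that beam-on time can be minimized in polynomial time under (1). They also gave network flow models with side constraints, and raised the question of integer solutions. For (1), integrality and fast combinatorial algorithms have since been established. For the integer problem under (3), the best polynomial algorithm known to us is that of [Chen et al., 2004]. It is optimal among solutions that use a constant number of Steiner points, that is, of leaf positions not forced by the matrix.

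In this paper we solve the integer problem under (1), (2) and (3) with no such restriction. The solution applies to a whole class of interleaf rules, which may differ from row to row and from column to column. We also show that (4) makes the integer problem NP-hard as soon as the gap is two columns.

Section 2 introduces the model and compares it with earlier work. Section 3 derives the network flow formulation and our main result, Theorem 3.4. Section 4 gives the min-max formula and the fast algorithm for non-crossing links. Section 5 treats larger gaps.

## 2 Modulating Radiation with Linked Leaf Pairs

Let $\mathcal I=(I_{ij})$ be an $m\times n$ matrix of nonnegative integers, and put $I_{i0}=I_{i,n+1}=0$. We view each row as the segment $[0,n]$, in which bixel $j$ occupies $[j-1,j]$. A position of a leaf pair is an **interval** $[l,r]$ with integers $0\le l\le r\le n$. It **exposes** the bixels $l+1,\dots,r$, and it is **closed at $j$** if $l=r=j$. (Our $r$ is one less than that of [Boland et al., 2002].)

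Let
$$P:=\{0,\tfrac12,1,\tfrac32,\dots,n\}$$
be the set of boundaries and centers of bixels. For $i=1,\dots,m-1$ we are given a set $L_i\subseteq P\times P$ of **links** between rows $i$ and $i+1$. Links belonging to different $i$ are regarded as distinct.

An **aperture** $A$ consists of

- consecutive rows $f,\dots,g$, with an interval $J_i=[l_i,r_i]$ in each of them, and
- for each $i=f,\dots,g-1$, one link $(y,z)\in L_i$ with $y\in J_i$ and $z\in J_{i+1}$.

The other rows are shielded by the jaws and are subject to no condition. The **shape matrix** $S(A)$ is the $(0,1)$ matrix of the exposed bixels.

Each link $e$ has a budget $u_e$, and each row $i$ has a budget $w_{ij}$ at each position $j=0,\dots,n$. Budgets are nonnegative integers or $\infty$. The **linked MLC problem** asks for apertures $A_1,\dots,A_K$ and coefficients $\alpha_1,\dots,\alpha_K>0$ that solve

$$
\begin{aligned}
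\min\quad&\sum_k\alpha_k\\
\text{subject to}\quad&\sum_k\alpha_kS(A_k)=\mathcal I,\\
&U_e:=\sum_{k:\ A_k\text{ uses }e}\alpha_k\le u_e&&\text{for all links }e,\\
&W_{ij}:=\sum_{k:\ A_k\text{ is closed at }j\text{ in row }i}\alpha_k\le w_{ij}&&\text{for all }i,j.
\end{aligned}\tag{1}
$$

A feasible solution is called a **decomposition**, and it is **integer** if all $\alpha_k$ are integers. One always exists, because the bixels can be irradiated one at a time. We measure the size of an instance by
$$N:=mn+\sum_i|L_i|,$$
and running times count arithmetic operations.

For an integer $\delta$, we say that $J_f,\dots,J_g$ have **gap $\delta$** if
$$r_i-l_{i'}\ge\delta\qquad\text{for all }i,i'\in\{f,\dots,g\}\text{ with }|i-i'|\le1.\tag{2}$$

**Example 2.1** In the following cases all budgets not mentioned are infinite.

(a) *No interleaf motion (gap 0).* Let $L_i=\{(j,j):j=0,\dots,n\}$, so that adjacent intervals must meet. An aperture extends to all $m$ rows if we close the rows above it at $l_f$ and those below it at $l_g$. Thus (1) is exactly the problem of [Boland et al., 2002].

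(b) *Connected apertures (gap 1).* Let $L_i=\{(j-\frac12,j-\frac12):j=1,\dots,n\}$ and $w=0$. The shape matrices are those whose ones are consecutive in each row and form a region connected through the sides of bixels.

(c) *Limited leaf contact.* Let $L_i=\{(y,y):y\in P\}$, with arbitrary budgets $w_{ij}$ and arbitrary budgets on the links $(j,j)$ with integer $j$. Such a link is needed exactly when $J_i\cap J_{i+1}=\{j\}$. Its budget therefore bounds the time for which a left and a right leaf touch at that grid point.

(d) *Limited interleaf motion (gap $\delta<0$).* Let $L_i$ consist of the integer pairs $(j,j')$ with $|j-j'|\le-\delta$. For $\delta=-n$ this is the unconstrained problem.

The rules that links can express have a simple description. Write $J\sim M$ if a rule allows the interval $J$ in row $i$ together with the interval $M$ in row $i+1$. A rule given by links satisfies
$$J'\cup J''\sim M\iff J'\sim M\ \text{ or }\ J''\sim M\qquad\text{whenever }J'\cap J''\ne\emptyset,\tag{3}$$
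and likewise in its second argument.

Conversely, assume both properties, and put $\langle y\rangle:=[\lfloor y\rfloor,\lceil y\rceil]$. An interval $J$ is the union of the intervals $\langle y\rangle$ with $y\in J\cap P$. Taken from left to right, each of these meets the union of its predecessors. By induction, $J\sim M$ holds if and only if $\langle y\rangle\sim\langle z\rangle$ for some $y\in J\cap P$ and $z\in M\cap P$. Choosing $L_i=\{(y,z):\langle y\rangle\sim\langle z\rangle\}$ proves our first lemma.

**Lemma 2.2** *A rule for two adjacent rows is given by a set of links if and only if it satisfies (3) in each of its two arguments.*

**Example 2.3** With connected apertures,
$$
\begin{pmatrix}1&0&1\\1&1&1\\1&0&1\end{pmatrix}
=\begin{pmatrix}1&0&0\\1&1&0\\1&0&0\end{pmatrix}
+\begin{pmatrix}0&0&1\\0&0&1\\0&0&1\end{pmatrix}
$$
has beam-on time 2. The middle row is cut at a position where its intensity does not change. An integer decomposition without such a cut needs beam-on time 3.

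We now turn to earlier work. [Ahuja and Hamacher, 2005] solve the unconstrained problem by network flows, one row at a time. For case (a), combinatorial algorithms with integer solutions are due to [Kamath et al., 2003], [Baatar et al., 2005] and [Kalinowski, 2005]. The last of these expresses the optimum as the length of a longest path. [Engelbeen and Fiorini, 2010] reduce case (a), and also the interleaf distance constraint, to a potential problem in a network. Other extensions add the tongue-and-groove constraint [Kalinowski, 2008] or tolerances on the intensities [Kalinowski and Kiesel, 2009].

In these papers each shape matrix has leaf positions in all $m$ rows, and the positions can be sorted row by row into one left-to-right sweep. In cases (b) and (c) one must also decide where each aperture begins and ends, which sorting does not do. This decision is also absent from the separation constraints studied by [Kamath et al., 2003] and [Engelbeen et al., 2011].

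Connected apertures are treated by column generation in [Romeijn et al., 2005], with real coefficients. The closest work on the integer problem is [Chen et al., 2004], mentioned above, where rows are cut into intervals and adjacent rows are joined by matchings. The cut in Example 2.3 is a Steiner point in their terminology. A geometric relative of case (b) for $(0,1)$ matrices is the partition of a polygon with holes into the fewest uniformly monotone pieces. [Wei et al., 2012] solve that problem by a planar maximum flow with several sources and sinks.

We use both of these ideas, as well as the sorted pairing of leaf positions from the sweep of [Bortfeld et al., 1994]. What is new is a network that records only the left leaves and the links, and the proof that its capacities suffice to supply the right leaves for arbitrary intensities.

## 3 A Network Flow Formulation without Side Constraints

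In this section we show that (1) is equivalent to a circulation problem. Put
$$d_{ij}:=\max\{0,\ I_{i,j+1}-I_{ij}\}\qquad(i=1,\dots,m,\ j=0,\dots,n).$$

The **left leaf network** $G$ has two nodes $s$ and $t$, and two nodes $(i,y)^-$ and $(i,y)^+$ for each row $i$ and each $y\in P$. Its arcs are listed below, where $j\in\{0,\dots,n\}$, and $y\ne0$ for the leftward and rightward arcs.

| Type | Arc | Lower bound | Upper bound |
|---|---|---|---|
| opening | $(i,j)^-\to(i,j)^+$ | $d_{ij}$ | $I_{i,j+1}$ |
| closing | $(i,j)^-\to(i,j)^+$ | $0$ | $w_{ij}$ |
| leftward | $(i,y)^-\to(i,y-\frac12)^-$ | $0$ | $I_{i,\lceil y\rceil}$ |
| rightward | $(i,y-\frac12)^+\to(i,y)^+$ | $0$ | $I_{i,\lceil y\rceil}$ |
| link $e=(y,z)\in L_i$ | $(i,y)^+\to(i+1,z)^-$ | $0$ | $u_e$ |
| start | $s\to(i,j)^-$ | $0$ | $\infty$ |
| end | $(i,j)^+\to t$ | $0$ | $\infty$ |
| return | $t\to s$ | $0$ | $\infty$ |

The network has $O(mn)$ nodes and $O(N)$ arcs, and it is acyclic once the return arc is removed. The **value** of a circulation is its flow on the return arc.

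Every aperture defines a cycle in $G$, which begins with the arc from $s$ to $(f,l_f)^-$. In row $i$ the cycle passes from $(i,l_i)^-$ to $(i,l_i)^+$, by the closing arc if $J_i$ is closed and by the opening arc otherwise. If $i<g$ and the aperture uses the link $(y,z)\in L_i$, the cycle moves right to $(i,y)^+$, follows the link arc, and moves left from $(i+1,z)^-$ to $(i+1,l_{i+1})^-$. From $(g,l_g)^+$ it returns to $s$ through $t$.

Given a decomposition, send $\alpha_k$ units around the cycle of $A_k$ for each $k$. We check the bounds.

- A cycle uses an arc between $y-\frac12$ and $y$ in row $i$ only if $[y-\frac12,y]\subseteq J_i$. Then $J_i$ exposes bixel $\lceil y\rceil$, so the flow on the arc is at most $I_{i,\lceil y\rceil}$.
- A cycle uses the opening arc at $(i,j)$ only if it exposes bixel $j+1$ of row $i$. It does use this arc if it exposes bixel $j+1$ but not bixel $j$. So the flow lies between $d_{ij}$ and $I_{i,j+1}$.
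- The link and closing arcs carry $U_e$ and $W_{ij}$.

This gives one half of the equivalence.

**Lemma 3.1** *Every decomposition, integer or not, yields a feasible circulation in $G$ whose value is the beam-on time and whose flows on the link and closing arcs are $U_e$ and $W_{ij}$.*

For the converse, let $x$ be a feasible integer circulation. Its cycles say nothing about the right leaves, so we build the apertures afresh, beginning with a single row $i$.

Let $\xi_j$ be the total flow on the opening and closing arcs at $(i,j)$, and put
$$\eta_j:=\xi_j+I_{ij}-I_{i,j+1}\qquad(j=0,\dots,n).$$
Since $\xi_j\ge d_{ij}$, we have $\eta_j\ge0$. The $\xi_j$ and the $\eta_j$ have the same sum, which we call $X_i$. Let $a_1\le\dots\le a_{X_i}$ be the list containing each $j$ exactly $\xi_j$ times, and let $b_1\le\dots\le b_{X_i}$ be the list containing each $j$ exactly $\eta_j$ times. For real $y$ and $z$ define
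$$\lambda(z):=|\{k:a_k\le z\}|,\qquad\rho(y):=|\{k:b_k<y\}|.$$
Summing the definition of $\eta$ gives
$$\lambda(j-1)-\rho(j)=I_{ij}\qquad(j=0,\dots,n+1).\tag{4}$$

We draw three conclusions from (4).

First, for every $j$, at most as many $b_k$ as $a_k$ are less than $j$. Hence $a_k\le b_k$ for all $k$, and $M_k:=[a_k,b_k]$ is an interval.

Second, $M_k$ exposes bixel $j$ if and only if $\rho(j)<k\le\lambda(j-1)$. So bixel $j$ is exposed exactly $I_{ij}$ times.

Third, $M_k$ is closed at $j$ if and only if $a_k\ge j\ge b_k$, that is, $\lambda(j-1)<k\le\rho(j+1)$. Since $\rho(j+1)=\lambda(j)-I_{i,j+1}$, this holds for $\max\{0,\xi_j-I_{i,j+1}\}$ indices. The opening arc carries at most $I_{i,j+1}$, so this number is at most the flow on the closing arc.

Next we attach the links. List the units of flow on the link arcs leaving row $i$ in the order of their positions $y_1\le y_2\le\cdots$ in row $i$. For $p\le q$, at least $q-p+1$ units leave the node set
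$$\{(i,y)^+:y_p\le y\le y_q\}.$$
The only arcs entering this set are the opening and closing arcs at its integer positions and, if $y_p>0$, one rightward arc of capacity $I_{i,\lceil y_p\rceil}$. Flow conservation and (4) therefore give
$$q-p+1\ \le\ I_{i,\lceil y_p\rceil}+\sum_{y_p\le j\le y_q}\xi_j\ =\ \lambda(y_q)-\rho(y_p).\tag{5}$$
For the equality we have used $\rho(y_p)=\rho(\lceil y_p\rceil)$.

Define a strictly increasing sequence of indices by
$$k_0:=0,\qquad k_q:=1+\max\{k_{q-1},\ \rho(y_q)\}.\tag{6}$$
Unrolling the recursion shows that $k_q=\rho(y_p)+q-p+1$ for some $p\le q$. By (5) and (6),
$$\rho(y_q)<k_q\le\lambda(y_q).$$
Thus $M_{k_q}$ exists, and $a_{k_q}\le y_q\le b_{k_q}$. We assign the $q$th unit to this interval.

Now list the units on the link arcs entering row $i$, with positions $z_1\le z_2\le\cdots$ in row $i$. At least $q-p+1$ units enter the set $\{(i,z)^-:z_p\le z\le z_q\}$. The only arcs leaving this set are its opening and closing arcs and, if $z_p>0$, one leftward arc of capacity $I_{i,\lceil z_p\rceil}$. So (5) holds for the $z_q$ too, and (6) assigns these units to the same family of intervals. We have proved the key lemma.

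**Lemma 3.2** *The intervals $M_1,\dots,M_{X_i}$ expose bixel $j$ exactly $I_{ij}$ times, and the number closed at $j$ is at most the flow on the closing arc at $(i,j)$. Rule (6) assigns the units of link flow leaving row $i$ to distinct members of this family, each containing the position of its unit. It does the same for the units entering row $i$.*

Apply Lemma 3.2 in every row. Each unit of flow on a link $(y,z)\in L_i$ now joins an interval of row $i$ containing $y$ to an interval of row $i+1$ containing $z$. Each interval is joined at most once upwards and at most once downwards. The intervals therefore fall into chains, and every chain is an aperture. Taken with coefficient 1, these apertures form a decomposition.

If $\varphi$ is the total flow on all link arcs, the number of chains is $\sum_iX_i-\varphi$. By conservation at the set of all minus nodes, this equals the total flow on the start arcs, which is the value of $x$.

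The number of chains may be exponential in the input size, so we compute them in groups. Row $i$ has at most $2n+1$ different intervals, because $a_k+b_k$ increases whenever $M_k$ changes. We group equal intervals, and we group the units of each link. The links can be ordered by position with bucket sort.

Rule (6) is a simultaneous scan of the two sorted lists. It discards the current interval if that interval ends to the left of the current unit, and otherwise assigns the one to the other. Performed on groups, each step exhausts a group in one of the lists. In total time $O(N)$ we thus obtain $O(N)$ pairs of an interval group and a link, each with a multiplicity.

Regard the interval groups and the links as nodes, and these pairs as arcs directed downwards. Add a source arc for the copies of an interval that are not joined upwards, and a sink arc for those not joined downwards. The multiplicities form an integer flow in an acyclic network with $O(N)$ arcs, and each source-sink path is an aperture. Repeatedly follow such a path along arcs of positive flow, and remove the least flow found on it. Each round takes $O(m)$ time and empties an arc. The removed amounts are the coefficients. This completes the second half of the equivalence.

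**Lemma 3.3** *From a feasible integer circulation $x$ one can compute, in time $O(N+mK)$, an integer decomposition with $K=O(N)$ apertures. Its beam-on time is the value of $x$, each $U_e$ equals the flow on the corresponding link arc, and each $W_{ij}$ is at most the flow on the corresponding closing arc.*

The two lemmas control $U_e$ and $W_{ij}$ as well as the beam-on time, so they also apply to a more general objective. In the **priced** version of (1) we are given nonnegative rational prices $\gamma_0,\gamma_e,\gamma_{ij}$ and a bound $\beta\in\mathbb Z_{\ge0}\cup\{\infty\}$. We minimize
$$\gamma_0\sum_k\alpha_k+\sum_e\gamma_eU_e+\sum_{i,j}\gamma_{ij}W_{ij}\tag{7}$$
over the decompositions with beam-on time at most $\beta$. Problem (1) is the case in which $\gamma_0=1$, the other prices are zero, and $\beta=\infty$.

Use the prices as costs on the return, link and closing arcs, and give the return arc the upper bound $\beta$. By Lemma 3.1, every solution of the priced problem gives a feasible circulation of the same cost. A feasible circulation problem with integer bounds and nonnegative costs has an integer optimal solution. Feasibility can be decided, and such a solution found, in strongly polynomial time [Tardos, 1985]. Lemma 3.3 turns this solution into an integer decomposition of no greater cost. We arrive at our main result.

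**Theorem 3.4** *For every nonnegative integer matrix $\mathcal I$, all link sets, and all nonnegative integer or infinite budgets, the minimal beam-on time in (1) equals the least value of a feasible circulation in $G$. It is attained by an integer decomposition with $O(N)$ apertures, which can be computed in strongly polynomial time. The priced problem (7), whenever it is feasible, also has such an integer optimal decomposition, computable in strongly polynomial time.*

Theorem 4.2 of [Boland et al., 2002] is the case of Example 2.1(a). The priced version adds to that case as well. Use the links of Example 2.1(c) with infinite budgets, and let $\beta$ be the minimal beam-on time. Then (7) selects, among all optimal solutions of their problem, one with the least weighted time of leaf contact between the jaws.

## 4 A Maximum Flow Formulation

For the unpriced problem a single maximum flow suffices. We use the standard passage from minimum flows to maximum flows (see [Ahuja et al., 1993]), arranged so as to preserve planarity. Let $B$ be the minimal beam-on time, and put
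$$\Delta:=\sum_{i,j}d_{ij}.$$

Let $G'$ be $G$ without $s$ and $t$. We obtain a network $\hat G$ from $G'$ by making three changes for every $(i,j)$.

- The opening arc gets the bounds $0$ and $I_{i,j+1}-d_{ij}$.
- A new source is joined to $(i,j)^+$ by an arc of capacity $d_{ij}$.
- The node $(i,j)^-$ is joined to a new sink by an arc of capacity $d_{ij}$.

Let $F$ be the maximum total flow from the sources to the sinks. We show that $B=\Delta-F$.

Take a maximum flow, and let $\sigma_{ij}$ and $\tau_{ij}$ be its flows on the source and sink arcs of $(i,j)$. Add $d_{ij}$ on the opening arc, and put $d_{ij}-\tau_{ij}$ on the start arc and $d_{ij}-\sigma_{ij}$ on the end arc. With $\Delta-F$ on the return arc this is a feasible circulation in $G$. It is integer if the flow was. Hence $B\le\Delta-F$.

Conversely, take a circulation of value $B$, restrict it to $G'$, and subtract $d_{ij}$ on each opening arc. The net inflow at $(i,j)^-$ and the net outflow at $(i,j)^+$ are now at most $d_{ij}$. The nodes at non-integer positions are balanced, and the net inflows at the minus nodes sum to $\Delta-B$.

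Decompose this flow into paths from nodes of positive net outflow to nodes of positive net inflow. Then $\Delta-B$ is the weight of the paths from plus to minus nodes, less the weight of the paths from minus to plus nodes. The paths of the first kind, extended by source and sink arcs, form a feasible flow in $\hat G$. Hence $F\ge\Delta-B$.

A cut separating the sources from the sinks is specified by the set $Z$ of nodes of $G'$ on its source side. The source arc, the opening arc and the sink arc of $(i,j)$ together contribute

- $0$ if the opening arc enters $Z$,
- $d_{ij}+I_{i,j+1}$ if it leaves $Z$, and
- $d_{ij}$ otherwise.

Every other arc contributes its upper bound if it leaves $Z$. The max-flow min-cut theorem now gives the following formula, in which $\underline c(a)$ and $\overline c(a)$ are the bounds of the arc $a$ in the table of Section 3.

**Theorem 4.1** *The minimal beam-on time of the linked MLC problem is*
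$$B=\Delta-F=\max_Z\Big(\sum_{a\text{ enters }Z}\underline c(a)-\sum_{a\text{ leaves }Z}\overline c(a)\Big),$$
*where $Z$ ranges over the node sets of $G'$ and $a$ over the arcs of $G'$.*

In Example 2.3 we have $\Delta=5$. One unit can be sent from $(1,0)^+$ to $(2,0)^-$, one from $(2,0)^+$ to $(3,0)^-$, and one from $(1,2)^+$ to $(3,2)^-$. The sinks of row 1 cannot be reached, so $F=3$ and $B=2$. The third unit passes through the opening arc at $(2,2)$, which produces the cut in the middle row.

Call the links **non-crossing** if no $L_i$ contains links $(y,z)$ and $(y',z')$ with $y<y'$ and $z>z'$. Different links of $L_i$ then have different sums $y+z$, so $|L_i|\le4n+1$ and $N=O(mn)$.

Place $(i,y)^-$ at the point $(y,1-2i)$ and $(i,y)^+$ at $(y,-2i)$. Merge parallel arcs and draw all arcs straight. For non-crossing links this is a plane drawing of $G'$. The sources and sinks have degree one, so $\hat G$ is planar too. Since $\hat G$ is acyclic, infinite capacities may be replaced by $\Delta$.

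[Borradaile et al., 2017] compute a maximum flow with any number of sources and sinks in a directed planar graph on $\nu$ nodes in time $O(\nu\log^3\nu)$. The flow is integer for integer capacities. Together with Theorem 4.1 and Lemma 3.3 this yields our running time.

**Theorem 4.2** *If the links are non-crossing, the minimal beam-on time in (1) can be computed in time $O(mn\log^3(mn))$. An integer optimal decomposition with $K=O(mn)$ apertures can be listed in additional time $O(mn+mK)$. This applies in particular to connected apertures and to limited leaf contact.*

## 5 Larger Leaf Gaps

Condition (2) is covered by Example 2.1 for all $\delta\le1$. We now consider integer decompositions into apertures that are subject only to (2), with $\delta\ge2$, and show that minimizing beam-on time is NP-hard. We begin with $\delta=2$.

The following problem is NP-complete [Dahlhaus et al., 1994]. We are given a formula in conjunctive normal form whose variable-clause incidence graph is planar. Each clause has two or three literals, and each variable occurs in exactly three clauses, twice with one sign and once with the other. The question is whether the formula is satisfiable. By renaming, we may assume that each variable occurs twice positively.

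We first put the formula into a form that can be read from top to bottom. A **program** acts on a list of literals, empty at the beginning and at the end, by three operations.

- (V) Insert consecutive entries $v,\bar v,v$ for a new variable $v$.
- (C) Remove two or three consecutive entries, and record their disjunction as a clause.
- (D) Discard one entry.

The program is satisfiable if its recorded clauses can be satisfied simultaneously.

Take a plane straight-line drawing of the incidence graph. Reroute the edges in a small disc around each vertex, with a bounded number of bends, so that they leave variables downwards and reach clauses from above. At a variable, open the cyclic order of the three edges between the two positive ones, which puts the negative edge in the middle. Perturb the drawing so that all vertices and bends have different heights.

Follow an edge with literal $\ell$ from its variable to its clause. Its local minima and maxima, if there are any, alternate, beginning with a minimum and ending with a maximum. If there are $h\ge1$ maxima, introduce new variables $v_1,\dots,v_h$ and label the monotone parts of the edge, in order, by
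$$\ell,\ \bar v_1,\ v_1,\ \dots,\ \bar v_h,\ v_h.$$
At the minima place the clauses $\ell\vee\bar v_1,\ v_1\vee\bar v_2,\ \dots,\ v_{h-1}\vee\bar v_h$, and replace $\ell$ by $v_h$ in the original clause. The new clauses force $v_h\Rightarrow\ell$, and they hold when all new variables equal $\ell$. Satisfiability is therefore unchanged. An edge without extrema keeps the label $\ell$.

Now move a horizontal line downwards and list, from left to right, the labels it meets. An original variable gives an operation (V). A maximum gives (V), followed by (D) on one of the outer entries. An original clause or a minimum gives (C), the entries being consecutive by planarity. All of this takes polynomial time, and we obtain the next lemma.

**Lemma 5.1** *It is NP-hard to decide whether a program is satisfiable.*

We translate a program into a $(0,1)$ matrix. A **run** is a maximal interval of ones in a row. An integer decomposition with gap 2 cuts the runs into **pieces** of length at least 2. Each piece that is not the first of its aperture has a **parent**, a piece in the row above that overlaps it in length at least 2. Different pieces have different parents. Conversely, any cutting with such an assignment of parents defines a decomposition. Its beam-on time is the number of pieces without a parent.

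Each entry of the list is represented by a **wire**, a vertical strip of ones of width 4. Between operations the $h$th wire occupies the slot $[5h-5,5h-1]$. We use the following blocks, with positions measured from the left edge of the block.

```
   variable          2-clause       3-clause         shift

11011011011011      111111111    11111111111111      11111
11111111111111      110111011    11011101110111      11111
11001111110011                                       01111
11111111111111
11110111101111
```

To be precise, the runs are as follows.

- The **variable block** has the runs $[0,2],[3,5],[6,8],[9,11],[12,14]$ in row 1, which we call **roots**. Rows 2 and 4 have the run $[0,14]$, and row 3 has $[0,2],[4,10],[12,14]$. The runs $[0,4],[5,9],[10,14]$ of row 5 begin the wires of $v,\bar v,v$.
- The **2-clause block** is placed directly below wires at $[0,4]$ and $[5,9]$. It has the run $[0,9]$, followed by the runs $[0,2],[3,6],[7,9]$.
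- The **3-clause block** is placed directly below wires at $[0,4],[5,9],[10,14]$. It has the run $[0,14]$, followed by the runs $[0,2],[3,6],[7,10],[11,14]$.
- The **shift block** has the runs $[0,5],[0,5],[1,5]$ in three successive rows. It moves a wire from $[0,4]$ to $[1,5]$. Its mirror image moves a wire to the left.

Blocks are appended one at a time, while all other wires continue straight down. Before each block we insert a row containing only the current wires. A wire ends when it enters a clause block or is discarded. Before (V), and after (C) or (D), we shift the wires one at a time into their new slots, always keeping a column of zeros between neighbors. The matrix has polynomial size, and each block is separated by zeros from the wires that pass it.

Let $R$ be the number of roots. A root cannot be cut and has only zeros above it, so it is a piece without a parent. Hence the beam-on time is at most $R$ if and only if every other piece has a parent. We claim that this can be achieved exactly when the program is satisfiable. Call a wire **split** in a row if its run consists of two pieces. It cannot consist of three, since its length is at most 5.

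Suppose first that every piece other than a root has a parent. The number of pieces in a wire cannot increase from one row to the next. So a wire that is split at its end is split where it begins.

In row 5 of a variable block, the middle run and an outer run cannot both be split. By symmetry it is enough to consider the left run. If both were split, then $[0,2]$, $[2,4]$ and $[5,7]$ would be pieces. They would have three different parents in row 4, each containing its child. The parent of $[2,4]$ would therefore lie in $[2,5]$. But $[2,5]$ overlaps no run of row 3 in length more than 1, so that piece could not have a parent itself.

Set $v$ false if the middle run in row 5 of its block is split, and true otherwise. By the last two paragraphs, every split wire carries a true literal. The second row of a clause block with $k$ wires has $k+1$ runs. These need $k+1$ different grandparents in the $k$ wires, so one of the wires is split. Every clause is thus satisfied.

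Suppose next that a satisfying assignment is given. We split exactly the wires of true literals. If $v$ is true, we cut its block as follows, each piece being the parent of the one below it.

$$
\begin{array}{ccccc}
{[0,2]}&[3,5]&[6,8]&[9,11]&[12,14]\\
{[0,2]}&[2,6]&[6,8]&[8,12]&[12,14]\\
{[0,2]}&[4,6]&[6,8]&[8,10]&[12,14]\\
{[0,2]}&[2,6]&[6,8]&[8,12]&[12,14]\\
{[0,2]}&[2,4]&[5,9]&[10,12]&[12,14]
\end{array}
$$

If $v$ is false, the root $[6,8]$ has no child, and we use

$$
\begin{array}{cccc}
{[0,2]}&[3,5]&[9,11]&[12,14]\\
{[0,3]}&[3,7]&[7,11]&[11,14]\\
{[0,2]}&[4,7]&[7,10]&[12,14]\\
{[0,3]}&[3,7]&[7,11]&[11,14]\\
{[0,4]}&[5,7]&[7,9]&[10,14]
\end{array}
$$

An unsplit wire passes through a shift block uncut. For a split wire we cut the three rows of the block at $2$, $3$ and $3$, respectively.

In a clause block with $k$ wires, cut the first row below the midpoint of each wire. This gives pieces $Q_1,\dots,Q_{k+1}$. The left half of wire $h$ lies above $Q_h$, and its right half lies above $Q_{h+1}$. Choose a split wire $h^*$. For $h\le h^*$, let the parent of $Q_h$ be the piece containing the left half of wire $h$. For $h>h^*$, let it be the piece containing the right half of wire $h-1$. These parents are different because wire $h^*$ is split. Finally, the $h$th run of the second row overlaps $Q_h$ in length at least 2. We leave it uncut and give it the parent $Q_h$. Every piece other than a root now has a parent, which proves the claim.

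It remains to pass from gap 2 to gap $\delta>2$. On the nonnegative integers define
$$\theta(j):=\lfloor\delta j/2\rfloor,\qquad\psi(y):=\max\{j:\theta(j)\le y\}.$$
The map $\theta$ is strictly increasing, $\psi$ is nondecreasing, and
$$\theta(j+2)=\theta(j)+\delta,\qquad\psi(y+\delta)=\psi(y)+2.$$

Form a new matrix whose columns $\theta(j-1)+1,\dots,\theta(j)$ are copies of column $j$. Applying $\theta$ to all leaf positions turns a decomposition of the old matrix with gap 2 into one of the new matrix with gap $\delta$. Applying $\psi$ does the reverse, because $[l,r]$ exposes column $\theta(j)$ if and only if $[\psi(l),\psi(r)]$ exposes column $j$. Both maps preserve the coefficients.

An integer decomposition of a $(0,1)$ matrix with positive gap has at most $mn$ apertures, so the decision problem is in NP. Combining this with Theorem 3.4, we have classified all gaps.

**Theorem 5.2** *Let $\delta$ be a fixed integer, and consider decompositions with integer coefficients into apertures with gap $\delta$.*

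1. *If $\delta\le1$, the beam-on time of any nonnegative integer matrix can be minimized in strongly polynomial time.*
2. *If $\delta\ge2$, it is NP-complete to decide whether a given $(0,1)$ matrix has a decomposition with beam-on time at most a given number.*

## 6 Conclusion and Further Research

We have extended the polynomial solvability of the MLC problem with minimal beam-on time to all interleaf rules given by links, together with integer budgets and nonnegative prices on links and closed leaves. The problem is an ordinary circulation problem, so integer coefficients cost no additional beam-on time. For connected apertures and for limited leaf contact, beam-on time is minimized by one planar maximum flow on $O(mn)$ nodes. Unless P = NP, no polynomial algorithm for the integer problem covers a gap of two or more columns.

Our results do not improve the running time of the known algorithms in the plain case of Example 2.1(a). They do not address tongue-and-groove constraints, interleaf distance constraints, tolerances or set-up times, and we have not carried out numerical experiments.

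Two questions seem natural. One is whether connected apertures can be combined with tolerances on the intensities, in which case the capacities of $G$ become variables. The other is how well the integer problem with gap $\delta\ge2$ can be approximated, since our reduction only separates beam-on time $R$ from $R+1$.
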